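\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\Px}{\mathbb P}
\newcommand{\Qx}{\mathbb Q}
\newcommand{\Ex}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\vv}{\mathrm v}
\newcommand{\one}{\mathbf 1}
\newcommand{\AI}{{\bf(A$_I$)}}
\newcommand{\Ap}{{\bf(A$_p$)}}
\newcommand{\Al}{{\bf(A$_\ell$)}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{The Lightest Tail of Capital Injection in Benchmark Tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how light the tail of the discounted capital injection can be in the index tracking problem of Bo, Liao and Yu, who minimize its mean. As in their infinite horizon model, the market is complete, the index is a geometric Brownian motion that outgrows its hedging portfolio, and the discount rate exceeds the index return. If the discount rate is at least an explicit critical value, a leveraged index fund makes the total cost a constant, and no strategy has a smaller worst case. Below that value, every strategy has infinite moments of all orders above an explicit exponent $p^*$, and some strategy has finite moments of all orders below $p^*$. At $p^*$ itself, an integral test decides which monotone doubling functions of the logarithm can be added as weights. The test has three regimes, and in one of them all constant proportion strategies fall short of it. We also treat a deterministic ratcheting benchmark, and find the moment threshold for an index with unhedgeable risk.
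\end{abstract}

\section{Introduction}

Bo, Liao and Yu \cite{BLY} study a form of benchmark tracking in which the fund manager trades and also injects capital, so that the fund never falls below the benchmark. The cost $K$ is the discounted total of the injections. They minimize $\Ex[K]$ for non-decreasing, or ratcheting, benchmarks. They also reduce the tracking of a geometric Brownian index to that case and solve it explicitly on an infinite horizon. Later work adds consumption \cite{BHYa,BHYb}, a drawdown constraint \cite{BHYY} and unhedgeable risk \cite{BHYc}. Related insurance and pension models appear in \cite{GS,ZY}. These works measure the injection by its expectation, and we are not aware of a bound on its higher moments that holds for all strategies. The present paper asks how far the control of the mean can be improved. Can the cost be made bounded? If not, which moments can be made finite?

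We answer both questions in the index model of \cite[Section 6]{BLY}. Let $\sigma_I>0$ be the index volatility, $\lambda>0$ the rate at which the index outgrows its hedging portfolio, and $\rho$ a discount rate above the index return. We show that a bounded cost is attainable if and only if
\[
\sqrt\rho\ \ge\ \sqrt\lambda+\sigma_I/\sqrt2 ,
\]
and we find the least bound (Theorem \ref{thm:bounded}). Otherwise every strategy has a heavy-tailed cost, so no intermediate behavior such as an exponential tail is ever the best possible. Our main result, Theorem \ref{thm:main}, gives the best tail exponent $p^*$. It also gives a necessary and sufficient condition for $\Ex[K^{p^*}\ell(\ln K)]$ to be finite under some strategy, for any monotone doubling weight $\ell$. The lower bounds cover all adapted strategies, with no restriction on leverage or credit. In one example the mean-optimal portfolio of \cite{BLY} has a cost of infinite variance, although a constant cost is available.

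The closest result in spirit is that of \cite{GGS}, who find the best decay rate of a ruin probability over all investment strategies and attain it with a constant position. Here constant proportions can fail at the logarithmic order, and we use a sequence of curved barriers instead. Several ingredients are known from other problems. Our formula for $p^*$ contains the decay rate of underperformance probabilities studied in \cite{Stutzer,HNS}, evaluated under a tilted measure. A discriminant condition like the one above governs perpetual American options with negative rates \cite{BDS}. For a fixed regenerative strategy, $K$ is a perpetuity, and tails of perpetuities are studied in \cite{Dufresne,Goldie,Kevei}. The exponents $0$, $1/2$ and $3/2$ in our test are those of subcritical branching processes in random environment \cite{GKV}.

The main difficulty is the lower bound, because a convex cost favors many small injections. We show that injections which are small relative to the index pay for at most half of its excess growth. The remaining ones can be charged a linear, state-dependent price. As capital may be injected early but not late, the running minimum of this price bounds the cost from below. Non-increasing multipliers of this kind go back to the work on borrowing constraints in \cite{HP,EJ}, and they underlie the reflected dual process of \cite{BLY}.

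Section \ref{sec:model} sets up the model. Section \ref{sec:bounded} treats bounded costs, and Section \ref{sec:test} states the lower bound and the integral test. Examples are given in Section \ref{sec:ex}. The proofs are collected in Section \ref{sec:proofs}, and Section \ref{sec:conc} concludes.

\section{Market Model and Problem Formulation}\label{sec:model}

Let $W$ be the canonical $d$-dimensional Brownian motion under $\Px$, with augmented filtration $(\F_t)_{t\ge0}$. The interest rate is zero. There are $d$ risky assets with constant return vector $\mu$ and constant invertible volatility matrix $\sigma$. Put
\[
\kappa:=\sigma^{-1}\mu,\qquad D_t:=\exp\big(-\kappa^\top W_t-|\kappa|^2t/2\big).
\]
A portfolio $\theta$ is a progressively measurable process with $\int_0^t|\theta_s|^2ds<\infty$ a.s.\ for all $t$. Its wealth is
\[
V^\theta_t=\vv+\int_0^t\theta_s^\top\sigma\,(dW_s+\kappa\,ds),\qquad \vv\ge0 .
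\]
The index satisfies $I_0=1$ and $dI_t/I_t=\mu_I\,dt+\nu^\top dW_t$, where $\nu=\sigma_I\gamma$, $\sigma_I\ge0$ and $|\gamma|=1$. Throughout, the discount rate is $\rho\ge0$, and
\[
\lambda:=\mu_I-\nu^\top\kappa>0 .
\]
The process $e^{-\lambda t}D_tI_t$ is then a martingale. If $\lambda\le0$, no injection is needed after time zero.

A \emph{strategy} is a portfolio $\theta$ together with an adapted, right-continuous and non-decreasing process $C$, with $C_{0-}=0$, such that
\[
X_t:=V_t^\theta+C_t-I_t\ge0\quad\text{for all }t\ge0 .
\]
Its cost up to time $t$ and its total cost are
\[
K_t:=\int_{[0,t]}e^{-\rho s}dC_s,\qquad K:=K_\infty .
\]
The infinite horizon index model of \cite{BLY} is described by the following condition.

\medskip\noindent\AI: $\sigma_I>0$ and $\rho>\mu_I$.

\begin{remark}
As observed in \cite{BLY}, $I$ differs from the ratcheting benchmark $1+\lambda\int_0^tI_sds$ by the gains of a portfolio. The two benchmarks therefore admit the same injection processes. More generally, let $\rho>0$ and $A_t=A_0+\int_0^tf(s,I_s)ds$, where $A_0\ge0$ and $c_1z\le f(s,z)\le c_2(1+z)$ with $c_1,c_2>0$. A strategy for $A$ or for $1+\lambda\int_0^tI_sds$ gives one for the other after scaling and adding a deterministic injection of finite cost. Hence our criteria for bounded costs and for finite moments also hold for $A$.
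\end{remark}

We write $\underline Y$ and $\overline Y$ for the running minimum and maximum of a process $Y$, and we set
\[
J_t:=\ln(e^{-\rho t}I_t),\qquad g(p):=\ln\Ex[e^{pJ_1}]=p(\mu_I-\rho)+\tfrac12p(p-1)\sigma_I^2 .
\]
For $\pi\in\R^d$, let
\begin{equation}\label{eq:Y}
Y^\pi_t:=\pi^\top W_t+\big(\pi^\top(\kappa-\nu)-\tfrac12|\pi|^2-\lambda\big)t .
\end{equation}
Then $Ie^{Y^\pi}$ is a self-financing wealth process with volatility vector $\nu+\pi$, and $DIe^{Y^\pi}$ is an exponential martingale. The \emph{constant proportion strategy} $\pi$ holds $\sigma^\top\theta=(V^\theta+C)(\nu+\pi)$ and injects as little as possible. With $y_0:=\ln(\vv\vee1)$, it is given by
\begin{equation}\label{eq:cp}
L_t=(-y_0-\underline Y^\pi_t)^+,\qquad V^\theta_t+C_t=I_te^{y_0+Y^\pi_t+L_t},\qquad C_t=(1-\vv)^++\int_0^tI_s\,dL_s .
\end{equation}

\section{Bounded Injection and the Critical Discount Rate}\label{sec:bounded}

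Define the critical discount rate
\[
\rho_c:=\big(\sqrt\lambda+\sigma_I/\sqrt2\big)^2 .
\]
For $\sigma_I>0$, the equation
\begin{equation}\label{eq:r}
\tfrac12\sigma_I^2r^2+\big(\lambda+\tfrac12\sigma_I^2-\rho\big)r+\lambda=0
\end{equation}
has a positive root exactly when $\rho\ge\rho_c$.

\begin{theorem}\label{thm:bounded}
Let {\AI} hold and $\rho\ge\rho_c$, and let $r$ be the smaller root of \eqref{eq:r}. Every strategy satisfies
\[
\operatorname{ess\,sup}K\ \ge\ B:=(1-\vv)^++r\,(\vv\vee1)^{-1/r}.
\]
The constant proportion strategy $\pi=r\nu$ has $K=B$ almost surely.
\end{theorem}

The best worst case is thus attained by an index fund with leverage $1+r$. It receives capital only when the discounted index reaches a new minimum.

\section{Critical Exponent and Integral Test}\label{sec:test}

We now turn to $\rho<\rho_c$. For $p\ge0$, define
\[
\kappa_p:=\kappa+(p-1)\nu,\qquad \alpha_p:=\tfrac12|\kappa_p|^2,\qquad
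\Lambda(p):=g(p)-\Big[\big(\sqrt{\alpha_p}-\sqrt\lambda\big)^+\Big]^2 .
\]
We work under the following condition, which allows $\sigma_I=0$.

\medskip\noindent\Ap: $\rho<\rho_c$ and $\Lambda(1)<0$.\medskip

Since $\Lambda(1)\le\mu_I-\rho$, the second inequality is automatic under \AI. The next lemma identifies the critical exponent and the change of measure attached to it.

\begin{lemma}\label{lem:tilt}
The function $\Lambda$ is convex and $C^1$, and $\Lambda(p)/p\to\rho_c-\rho$ as $p\to\infty$. Under {\Ap} it has a unique zero $p^*$ in $(1,\infty)$, and $a:=\Lambda'(p^*)>0$. With $p=p^*$, put
\[
\beta:=\sqrt{\frac{\lambda}{\lambda\vee\alpha_p}},\qquad
\Xi_t:=(p-1)J_t-\rho t-\ln D_t,\qquad M_t:=e^{pJ_t-(1-\beta)\Xi_t}.
\]
Then $M$ is an exponential martingale and $D_tI_t=M_te^{-\beta\Xi_t}$. Under the law $\Px^*$ on path space with density process $M$, the process $J$ has drift $a$, while $\Xi$ has variance rate $2\alpha_p$ and drift $-(\lambda-\alpha_p)^+$.
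\end{lemma}

Integrability at the exponent $p^*$ is measured by weights of the following kind.

\medskip\noindent\Al: $\ell:\R\to(0,\infty)$ is continuous and monotone, $\ell=1$ on $(-\infty,0]$, and $\ell(2t)/\ell(t)$ is bounded away from $0$ and $\infty$.\medskip

For such a weight, let $\phi(x):=x^{p^*}\ell(\ln x)$ for $x>0$ and $\phi(0):=0$. The process
\[
H_t:=e^{\Xi_t}\ell(J_t)
\]
is, up to constants, the marginal cost of an injection of the size of the index divided by the state price. Our lower bound replaces the convex cost by this linear one.

\begin{proposition}\label{prop:lower}
Let {\Ap} and {\Al} hold. There is a constant $c$ such that, for every $T>1$ and every strategy,
\[
\int_0^{T-1}\Ex\big[D_tI_t\underline H_t\big]dt\ \le\ c\,\big(1+\Ex[\phi(K_T)]\big).
\]
\end{proposition}

This bound is sharp enough to decide finiteness for every weight.

\begin{theorem}[Integral test]\label{thm:main}
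Let {\Ap} and {\Al} hold, and let $\vv\ge0$. Define
\[
\mathcal I(\ell):=\int_1^\infty\frac{\ell(t)^\beta}{t^\delta}\,dt,\qquad
\delta:=\begin{cases}0,&\alpha_{p^*}<\lambda,\\ 1/2,&\alpha_{p^*}=\lambda,\\ 3/2,&\alpha_{p^*}>\lambda.\end{cases}
\]
\begin{itemize}
\item[\bf(i)] If $\mathcal I(\ell)=\infty$, then $\Ex[\phi(K)]=\infty$ for every strategy. Moreover, the infimum of $\Ex[\phi(K_T)]$ over all strategies tends to infinity as $T\to\infty$.
\item[\bf(ii)] If $\mathcal I(\ell)<\infty$, then some strategy has $\Ex[\phi(K)]<\infty$.
\end{itemize}
\end{theorem}

Taking $\ell(t)=(1+t^+)^k$ gives the following consequence.

\begin{corollary}\label{cor:tail}
Under \Ap, some strategy has $\Ex[K^{p^*}(1+\ln^+K)^k]<\infty$ if and only if
\[
k<-1\ \ (\alpha_{p^*}<\lambda),\qquad k<-\tfrac12\ \ (\alpha_{p^*}=\lambda),\qquad k<\tfrac12\sqrt{\alpha_{p^*}/\lambda}\ \ (\alpha_{p^*}>\lambda).
\]
In particular,
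\[
\min_{(\theta,C)}\ \limsup_{x\to\infty}\frac{\ln\Px(K>x)}{\ln x}=-p^* .
\]
\end{corollary}

The best tail is compatible with an almost optimal mean.

\begin{corollary}\label{cor:mean}
Let {\AI} hold and $\varepsilon>0$. If $\rho\ge\rho_c$, there is a strategy with bounded cost whose mean cost is within $\varepsilon$ of the infimum. If $\rho<\rho_c$, {\Al} holds and $\mathcal I(\ell)<\infty$, the same is true with boundedness replaced by $\Ex[\phi(K)]<\infty$.
\end{corollary}

\section{Illustrative Examples}\label{sec:ex}

We first compare $p^*$ with the exponent of the passive hedge $\pi=0$. Under {\AI} and with $\vv=1$, the passive hedge costs $\lambda\int_0^\infty e^{J_t}dt$. By \cite{Dufresne}, this variable has an inverse gamma law with tail exponent $p_0:=1+2(\rho-\mu_I)/\sigma_I^2$, which is the positive zero of $g$. For $\rho<\rho_c$, we have $p^*=p_0$ if $\alpha_{p_0}\le\lambda$. Otherwise $p^*>p_0$ and $\alpha_{p^*}>\lambda$. In the latter case, if $\kappa=|\kappa|\gamma$, formula \eqref{eq:huber} below gives
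\[
p^*=\frac{(\sqrt{\rho_c}-\sqrt{\alpha_1})^2}{\rho_c-\rho}.
\]
For instance, let $d=1$, $\nu=0.2$, $\kappa=0.1$, $\mu_I=0.04$ and $\vv=1$. Then $\lambda=0.02$ and $\rho_c=0.08$, and all regimes occur as $\rho$ varies.

\begin{center}
\begin{tabular}{ccl}
$\rho$&$p_0$&best attainable\\\hline
$0.045$&$1.25$&$p^*=1.25$, with $k<-1$\\
$0.05$&$1.5$&$p^*=1.5$, with $k<-1/2$\\
$0.07$&$2.5$&$p^*=4.5$, with $k<2$\\
$0.08$&$3$&$K=1$ almost surely
\end{tabular}
\end{center}

We next examine constant proportions. In the third regime of Corollary \ref{cor:tail} the value $k=1/2$ is attainable, but part (ii) below shows that they never attain it.

\begin{proposition}\label{prop:cp}
Let $K$ be the cost of a constant proportion strategy $\pi$.
\begin{itemize}
\item[\bf(i)] If $q>0$, $g(q)>0$ and $\pi^\top\kappa_q-\frac12|\pi|^2-\lambda<|\pi|\sqrt{2g(q)}$, then $\Ex[K^q]=\infty$.
\item[\bf(ii)] If {\Ap} holds and $\alpha_{p^*}>\lambda$, then $\Ex[K^{p^*}(1+\ln^+K)^{1/2}]=\infty$.
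\end{itemize}
\end{proposition}

The mean-optimal portfolio of \cite[Section 6]{BLY} is of this type. Substituting the value function found there into the general feedback formula gives $\pi=(1-\gamma_2)\kappa$,\footnote{The value function satisfies $zv_{xz}=-xv_{xx}$, which gives this formula. The simplified expression for the feedback printed in the arXiv version of \cite{BLY} differs from it.} where $\gamma_2\in(0,1)$ solves
\[
(1-\gamma_2)(\rho-\mu_I+\gamma_2\alpha_1)=\gamma_2\lambda .
\]
Take $d=1$, $\nu=1$, $\kappa=0.2$, $\mu_I=0.205$, $\rho=0.605$ and $\vv=1$. Then $\lambda=0.005$ and $0<\pi<0.0025$, so that $\pi\kappa_2<\lambda$, while $g(2)=0.2$. By Proposition \ref{prop:cp}, the mean-optimal cost has infinite variance. Yet $\rho=\rho_c$, and Theorem \ref{thm:bounded} gives a strategy with $K=0.1$ almost surely.

Theorem \ref{thm:main} also covers the deterministic ratcheting benchmark $I_t=e^{\lambda t}$ without discounting. Let $\sigma_I=\rho=0$ and $\kappa\ne0$. For $\lambda<\alpha_1/4$, condition {\Ap} holds in the third regime, with $p^*=(\sqrt{\alpha_1/\lambda}-1)^2$. A strategy for one growth rate also serves all smaller rates. Hence, for $q>1$, the benchmark can be tracked forever with a total injection in $L^q$ if and only if
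\[
\lambda\le\frac{|\kappa|^2}{2(1+\sqrt q)^2}.
\]

Finally, we add unhedgeable risk of the kind considered in \cite{BHYc}. Let
\[
dI_t/I_t=\mu_I\,dt+\nu^\top dW_t+\eta\,dW^0_t,
\]
where $W^0$ is an independent Brownian motion that is observed but not traded. Keep the formulas for $\lambda$, $g$ and $\alpha_p$, with $\sigma_I=|\nu|$, and put
\[
G(p,q):=g(p)+q\lambda-\frac{q\,\alpha_p}{1+q}+\frac{\eta^2}2(p+q)(p+q-1),\qquad \Lambda_\eta(p):=\min_{q\ge0}G(p,q).
\]
A direct minimization gives $\Lambda_0=\Lambda$.

\begin{proposition}\label{prop:basis}
Let $\eta>0$, $\rho>\mu_I$ and $p>1$. Some strategy has $\Ex[K^p]<\infty$ if $\Lambda_\eta(p)<0$, and none does if $\Lambda_\eta(p)>0$. The second case holds for all large $p$, however large the discount rate is.
\end{proposition}

\section{Proofs of Main Results}\label{sec:proofs}

The letter $c$ denotes positive constants that may change from line to line. They may depend on the model, on $\vv$ and on $\ell$, but not on a time horizon.

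We use the following budget constraint. Fix $T$ and let $d\Qx=D_T\,d\Px$ on $\F_T$. On $[0,T]$, the process $V^\theta$ is a $\Qx$-local martingale bounded below by $-C_T$. If $\Ex^\Qx[C_T]<\infty$, it is therefore a $\Qx$-supermartingale. By H\"older's inequality, this is the case when $K_T\in L^q(\Px)$ for some $q>1$.

\begin{proof}[Proof of Theorem \ref{thm:bounded}]
Equations \eqref{eq:Y} and \eqref{eq:r} give $Y^{r\nu}=rJ$. Put $y_1:=y_0/r$. By \eqref{eq:cp}, the strategy $\pi=r\nu$ has
\[
K_t=(1-\vv)^++\int_0^te^{J_s}dL_s=(1-\vv)^++r\big(e^{-y_1}-e^{\underline J_t}\big)^+ .
\]
Under {\AI} we have $J_t\to-\infty$, so $K=B$.

Now take any strategy with bounded cost. The process $N:=DIe^{rJ}$ is an exponential martingale. Under the law with density process $N$, the drift of $J$ is $\sigma_I^2r+\lambda+\frac12\sigma_I^2-\rho$. This is the derivative of the quadratic in \eqref{eq:r} at its smaller root, so it is not positive. Hence, for $y\ge0$, the time $\tau_y:=\inf\{t:J_t=-y\}$ is finite under that law, and
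\[
\Ex[D_{\tau_y}I_{\tau_y};\tau_y<\infty]=e^{ry}\,\Ex[N_{\tau_y};\tau_y<\infty]=e^{ry}.
\]
The floor and budget constraints at $\tau_y\wedge n$ give
\[
\Ex\int_{[0,\tau_y\wedge n]}D_t\,dC_t=\Ex[D_{\tau_y\wedge n}C_{\tau_y\wedge n}]\ge\Ex[D_{\tau_y}I_{\tau_y};\tau_y\le n]-\vv .
\]
Let $n\to\infty$, multiply by $(1+r)e^{-(1+r)y}$, and integrate over $y\ge y_1$. The right side becomes $(1+r)e^{-y_1}-\vv e^{-(1+r)y_1}=B$. Since $t\le\tau_y$ implies $y\ge-J_t$, the left side is at most
\[
\Ex\int_{[0,\infty)}D_te^{(1+r)J_t}dC_t=\Ex\int_{[0,\infty)}N_t\,dK_t=\lim_{n\to\infty}\Ex[N_nK_n]\le\operatorname{ess\,sup}K.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tilt}]
Expanding $g(p)-\alpha_p$ gives
\begin{equation}\label{eq:huber}
\Lambda(p)=p\big(\lambda+\tfrac12\sigma_I^2-\rho\big)-\alpha_0+\omega(\kappa_p),\qquad
\omega(x):=\begin{cases}\frac12|x|^2,&|x|\le\sqrt{2\lambda},\\ \sqrt{2\lambda}\,|x|-\lambda,&|x|>\sqrt{2\lambda}.\end{cases}
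\end{equation}
The function $\omega$ is convex and $C^1$. This proves the claims about $\Lambda$, $p^*$ and $a$.

Let $p=p^*$. The volatility vector of $\Xi$ is $\kappa_p$, and $DI=e^{pJ-\Xi}=Me^{-\beta\Xi}$. Hence $\chi(s):=\ln\Ex[e^{pJ_1-s\Xi_1}]$ is a polynomial of degree at most two whose coefficient of $s^2$ is $\alpha_p$, with $\chi(0)=g(p)$ and $\chi(1)=\lambda$.

If $\beta<1$, then $\lambda=\beta^2\alpha_p$ and $g(p)=(1-\beta)^2\alpha_p$, so $\chi(s)=\alpha_p(s-1+\beta)^2$. If $\beta=1$, then $g(p)=0$ and $\chi'(0)=\lambda-\alpha_p$. In both cases $\chi(1-\beta)=0$, so $M$ is a martingale. The $\Px^*$-drift of $\Xi$ is $-\chi'(1-\beta)=-(\lambda-\alpha_p)^+$. The $\Px^*$-drift of $J$ is $g'(p)-(1-\beta)\nu^\top\kappa_p=\Lambda'(p)$.
\end{proof}

In the next three proofs we write $p=p^*$ and $\psi(x):=\phi(x)/x$, so that $H_t=e^{-\rho t}\psi(e^{J_t})/D_t$. By \Al, there is $k_0$ such that $\ell(t+s)\le c(1+|s|)^{k_0}\ell(t)$ for all real $s,t$. Since $p>1$, for each $A>0$ there is a constant $c_A$ such that
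\begin{equation}\label{eq:quasi}
\psi(x)\le c_A\psi(y)\quad\text{and}\quad\phi(x)\le c_A\phi(y)\qquad\text{whenever }0<x\le Ay .
\end{equation}
Also $x^q\le c(1+\phi(x))$ for each fixed $q\in[1,p)$.

\begin{proof}[Proof of Proposition \ref{prop:lower}]
We may assume $\Ex[\phi(K_T)]<\infty$, so that the budget constraint holds. Let $s_0:=0$ and
\[
s_{n+1}:=\inf\{t>s_n:|W_t-W_{s_n}|=1\}\wedge(s_n+1)\wedge T .
\]
Almost surely $s_n=T$ for large $n$. On $[s_n,s_{n+1}]$, the ratios $I_t/I_{s_n}$ and $D_t/D_{s_n}$ are bounded by a constant. On $\{s_n\le T-1\}$, the strong Markov property gives
\[
\Ex^\Qx[I_{s_{n+1}}\mid\F_{s_n}]=(1+2\varepsilon)I_{s_n},\qquad 2\varepsilon:=\lambda\,\Ex\int_0^{s_1}D_tI_t\,dt>0 .
\]
The number $\varepsilon$ does not depend on $T>1$. Define
\[
h_n:=\underline H_{s_n}\one_{\{s_n\le T-1\}},\qquad \Delta_n:=C_{s_{n+1}}-C_{s_n},\qquad \Gamma_n:=\{\Delta_n>\varepsilon I_{s_n}\}.
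\]
The sequence $h_n$ is adapted and non-increasing, and $h_0=1$. Since $X\ge0$, the budget constraint yields
\begin{align*}
\Ex^\Qx[h_{n+1}X_{s_{n+1}}]\le\Ex^\Qx[h_nX_{s_{n+1}}]
&\le\Ex^\Qx[h_nX_{s_n}]+\Ex^\Qx[h_n(\Delta_n-2\varepsilon I_{s_n})]\\
&\le\Ex^\Qx[h_nX_{s_n}]+\Ex^\Qx[h_n\Delta_n\one_{\Gamma_n}]-\varepsilon\,\Ex^\Qx[h_nI_{s_n}].
\end{align*}
Summing over $n$, we obtain
\begin{equation}\label{eq:sum}
\varepsilon\sum_n\Ex^\Qx[h_nI_{s_n}]\le X_0+\sum_n\Ex\big[D_{s_{n+1}}H_{s_n}\Delta_n\one_{\Gamma_n}\big].
\end{equation}

Note that $e^{-\rho s_n}\Delta_n\le e^\rho(K_{s_{n+1}}-K_{s_n})$. On $\Gamma_n$ this gives $e^{J_{s_n}}\le e^\rho K_T/\varepsilon$. By \eqref{eq:quasi},
\[
D_{s_{n+1}}H_{s_n}\Delta_n\one_{\Gamma_n}\le c\,\psi(e^{J_{s_n}})e^{-\rho s_n}\Delta_n\one_{\Gamma_n}\le c\,\psi(K_T)(K_{s_{n+1}}-K_{s_n}),
\]
where $\psi(0):=0$. As $X_0\le\vv+\Ex[K_T]$, the right side of \eqref{eq:sum} is at most $c(1+\Ex[\phi(K_T)])$. Finally, $\int_0^{T-1}I_t\underline H_t\,dt\le c\sum_nh_nI_{s_n}$. None of these constants depends on the strategy.
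\end{proof}

We apply $\Px^*$ only to functionals of the path of $W$. For a first passage time $\tau$ and a functional $F\ge0$ of the path up to $\tau$, we have
\begin{equation}\label{eq:wald}
\Ex[M_\tau F;\tau<\infty]=\Ex^*[F;\tau<\infty].
\end{equation}
Since $a>0$, the variables
\[
\zeta:=\sup\{t\ge0:J_t\le at/2\},\qquad R:=\sup_{t\ge0}(J_t-2at)
\]
have exponentially decaying tails under $\Px^*$.

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
By Proposition \ref{prop:lower} and \eqref{eq:quasi}, it suffices to prove that
\[
\mathcal S:=\int_0^\infty\Ex[D_tI_t\underline H_t]\,dt=\int_0^\infty\Ex^*[e^{-\beta\Xi_t}\underline H_t]\,dt=\infty .
\]

Suppose first that $\beta=1$. Replacing $\ell$ by $\ell\wedge1$ keeps $\mathcal I(\ell)$ infinite and does not increase $\mathcal S$. We may thus assume that $\ell$ is non-increasing. Then $\underline H_t\ge e^{\underline\Xi_t}\ell(\overline J_t)$, and
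\[
\Ex^*[e^{-\Xi_t}\underline H_t]\ge e^{-1}\ell(3at)\big(\Px^*(\Xi_t-\underline\Xi_t\le1)-\Px^*(R>at)\big).
\]
By time reversal, the first probability equals $\Px^*(\overline\Xi_t\le1)$. If $\alpha_p<\lambda$, the drift of $\Xi$ is negative, and this probability is bounded away from zero. If $\alpha_p=\lambda$, it is at least $ct^{-1/2}$ for $t\ge1$, by the reflection principle. The integrand is therefore at least $c\,\ell(t)t^{-\delta}$ for large $t$, and $\mathcal S=\infty$.

Suppose now that $\beta<1$. Since $\mathcal I(\ell)=\infty$, the weight is unbounded, and hence non-decreasing. Let $\tau:=\inf\{t:H_t\le e^{-1}\}$. Under $\Px^*$, the process $\Xi$ is a non-degenerate Brownian motion without drift, and $\ln\ell(J_t)=O(\ln t)$. Thus $\Px^*(\tau<\infty)=1$. For every $n$,
\[
1+e\lambda\mathcal S\ge1+\lambda\,\Ex\int_0^{\tau\wedge n}D_tI_t\,dt=\Ex[D_{\tau\wedge n}I_{\tau\wedge n}]\ge\Ex^*[e^{-\beta\Xi_\tau};\tau\le n].
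\]
As $e^{-\Xi_\tau}=e\,\ell(J_\tau)$, we get $1+e\lambda\mathcal S\ge\Ex^*[\ell(J_\tau)^\beta]$.

Since $\ell\ge1$, the time $\tau$ is no earlier than the first passage of $\Xi$ at $-1$. Hence, for large $y$,
\begin{equation}\label{eq:Jtail}
\Px^*(J_\tau>y)\ge\Px^*\big(\underline\Xi_{2y/a}>-1\big)-\Px^*(\zeta\ge2y/a)\ge c\,y^{-1/2}.
\end{equation}
By Tonelli's theorem, $\mathcal I(\ell)=\infty$ means that $\int_1^\infty y^{-1/2}\,d(\ell^\beta)(y)=\infty$. So $\Ex^*[\ell(J_\tau)^\beta]=\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
If $\beta=1$, the convergence of $\mathcal I(\ell)$ forces $\ell$ to be non-increasing. If $\beta<1$, we replace $\ell$ by $\ell\vee1$ and assume that it is non-decreasing. Define
\[
b(t):=1+\ln(\ell(t)\vee1),\qquad \tau:=\inf\{t:\Xi_t\le-b(t)\}.
\]
The function $b$ is continuous and non-decreasing, and $b(t)\le c\ln(2+t)$.

\smallskip\emph{Step 1: $\Px^*(\tau<\infty)=1$ and $u:=\Ex^*[e^{\beta b(\tau)}]<\infty$.}
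For $\beta=1$ we have $b\equiv1$, and the claim follows from Lemma \ref{lem:tilt}. For $\beta<1$ we need a classical estimate for moving boundaries (see \cite{Uchiyama}), which we prove directly. The reflection principle gives $\Px^*(\tau>t)\le c\,b(t)t^{-1/2}$. Thus $\tau$ is finite and $\Ex^*[b(\tau)]<\infty$. Optional stopping gives $\Ex^*[\Xi_t;\tau>t]=\Ex^*[b(\tau);\tau\le t]$. Applying the reflection principle on $[t,2t]$, we find for $t\ge1$ that
\begin{align*}
\Px^*(\tau>2t)&\le c\,t^{-1/2}\,\Ex^*[\Xi_t+b(2t);\tau>t]\\
&\le c\,t^{-1/2}\big(\Ex^*[b(\tau)]+b(2t)\Px^*(\tau>t)\big)\le c\,t^{-1/2}.
\end{align*}
Hence $u=e^\beta\,\Ex^*[\ell(\tau)^\beta]\le c(1+\mathcal I(\ell))<\infty$.

\smallskip\emph{Step 2: the strategy.}
By \eqref{eq:wald}, $\Ex[D_\tau I_\tau;\tau<\infty]=u>1$. By martingale representation,
\[
U_t:=D_t^{-1}\,\Ex[D_\tau I_\tau\one_{\{\tau<\infty\}}\mid\F_t]
\]
is a self-financing wealth process. It satisfies $U_0=u$, and $U_\tau=I_\tau$ on $\{\tau<\infty\}$. On $\{t<\tau\}$,
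\[
U_t=I_t\,\Ex^*\big[e^{\beta(\Xi_t-\Xi_\tau)}\mid W_s,\,s\le t\big]\ge I_t ,
\]
because $\Xi_t>-b(t)\ge-b(\tau)=\Xi_\tau$.

We repeat this cycle. Let $\tau_0:=0$, and let $\tau_{i+1}-\tau_i$ be the time $\tau$ computed from the path $W_{\tau_i+\cdot}-W_{\tau_i}$. Then $\tau_i\to\infty$ almost surely. At time zero, inject $(1-\vv)^+$ and leave any excess over $I_0$ in cash. At each finite $\tau_i$, including $\tau_0$, inject $(u-1)I_{\tau_i}$ and follow $I_{\tau_i}$ times the shifted copy of $U$. This is a strategy, and
\[
K=(1-\vv)^++(u-1)\Sigma,\qquad \Sigma:=\sum_{i\ge0}\Pi_i,\qquad \Pi_i:=e^{J_{\tau_i}}\one_{\{\tau_i<\infty\}} .
\]
The sequence $(\Pi_i)$ is distributed as the partial products of independent copies of $\Pi_1$.

\smallskip\emph{Step 3: $\Ex[\Pi_1]<1$ and $\sum_i\Ex[\phi(\Pi_i)]<\infty$.}
Let $\beta<1$. By \eqref{eq:wald}, $\Ex[\Pi_1^p]=\Ex^*[e^{-(1-\beta)b(\tau)}]<1$, so $\Ex[\Pi_1]<1$. Since $J_\tau\le2a\tau+R$, we have $\ell(J_\tau)\le c(\ell(\tau)+\ell(R))$. Therefore
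\[
\Ex[\phi(\Pi_1)]\le\Ex^*[\ell(\tau)^{\beta-1}\ell(J_\tau)]\le c\,\Ex^*[\ell(\tau)^\beta+\ell(R)]<\infty .
\]
By \Al, there is $k_1$ with $\ell(x_1+\dots+x_i)\le c\,i^{k_1}\sum_j\ell(x_j)$. It follows that
\[
\Ex[\phi(\Pi_i)]\le c\,i^{k_1+1}\,\Ex[\Pi_1^p]^{\,i-1}\,\Ex[\phi(\Pi_1)],\qquad i\ge1,
\]
and the right side is summable.

Let $\beta=1$. Then $g(0)=g(p)=0$ and $g'(p)=a>0$, so $g(1)<0$. As $e^{J_t-g(1)t}$ is a martingale and $\tau>0$, we get $\Ex[\Pi_1]<1$. The time $\tau_i$ is now the first passage of $\Xi$ at $-i$, and $\Ex[\phi(\Pi_i)]=\Ex^*[\ell(J_{\tau_i})]$. The number of $i$ with $\tau_i\le t$ is at most $1-\underline\Xi_t$, whose $\Px^*$-mean is at most $ct^{1-\delta}$ for $t\ge1$. Moreover $\ell\le1$, and $\ell(J_{\tau_i})\le\ell(a\tau_i/2)$ when $\tau_i>\zeta$. Grouping the $\tau_i$ into dyadic intervals gives
\[
\sum_i\Ex[\phi(\Pi_i)]\le\Ex^*\big[1-\underline\Xi_{\zeta\vee1}\big]+c\sum_{j\ge0}\ell(2^j)\,2^{j(1-\delta)} .
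\]
The last sum is at most $c\,\mathcal I(\ell)$. By the Cauchy--Schwarz inequality, the first term is at most $1+c\sum_{n\ge0}(n+1)\Px^*(\zeta\ge n)^{1/2}$, which is finite.

\smallskip\emph{Step 4: from the terms to the sum.}
We use a good-lambda argument as in \cite{Burkholder}. Let $\Pi^*:=\sup_i\Pi_i$ and $c_0:=(1-\Ex[\Pi_1])^{-1}$. Fix $y>0$, and let $j$ be the first index at which the partial sum of $\Sigma$ exceeds $y$. On $\{j<\infty\}=\{\Sigma>y\}$, the sum $\sum_{i\ge j}\Pi_i$ has conditional mean $c_0\Pi_j$ given $\F_{\tau_j}$. This sum exceeds $y$ if $\Sigma>2y$. By Markov's inequality, for every $\varepsilon>0$,
\[
\Px(\Sigma>2y)\le\Px(\Pi^*>\varepsilon y)+c_0\varepsilon\,\Px(\Sigma>y).
\]
Let $\Phi(x):=\max_{y\le x}\phi(y)$. By \eqref{eq:quasi}, $\Phi\le c\phi$ and $\Phi(2x)\le c_1\Phi(x)$ for some $c_1$. Integrating against $d\Phi(y)$ over $[0,n]$ gives
\[
c_1^{-1}\Ex[\Phi(\Sigma\wedge n)]\le\Ex[\Phi(\Pi^*/\varepsilon)]+c_0\varepsilon\,\Ex[\Phi(\Sigma\wedge n)].
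\]
Choose $\varepsilon=1/(2c_0c_1)$ and let $n\to\infty$. Then $\Ex[\Phi(\Sigma)]\le c\sum_i\Ex[\phi(\Pi_i)]<\infty$. Since $K\le u\Sigma$, we conclude that $\Ex[\phi(K)]<\infty$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:mean}]
Take a strategy whose mean cost is within $\varepsilon/2$ of the infimum. Replace $C_t$ by $\sup_{s\le t}(I_s-V^\theta_s)^+$. Integration by parts shows that this does not increase the cost, as in \cite[Lemma 2.4]{BLY}. We may therefore assume that $K_t$ is continuous on $[0,\infty)$.

For $n>1+K_0$, let $t_n:=n\wedge\inf\{t:K_t+e^{J_t}\ge n\}$. At time $t_n$, leave the surplus in cash and start the strategy of Theorem \ref{thm:bounded} or Theorem \ref{thm:main}(ii) for $\vv=1$, scaled by $I_{t_n}$. The new cost is
\[
K_{t_n}+e^{J_{t_n}}K'\le n(1+K'),
\]
where $K'$ is independent of $\F_{t_n}$ and is distributed as the cost of that strategy. The new cost thus has the required boundedness or integrability. Since $\rho>\mu_I$, the variable $\sup_te^{J_t}$ is integrable and $J_t\to-\infty$. Also $t_n\to\infty$. Hence $\Ex[e^{J_{t_n}}]\to0$, and it suffices to take $n$ large.
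\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cp}]
For $y\ge y_0+1$, let $T_y:=\inf\{t:Y^\pi_t=-y\}$. The surplus vanishes at $T_y$. On $\{T_y<\infty\}$ we therefore have $K\ge e^{J_{T_y}}K'$, where $K'$ is an independent copy of the cost for $\vv=1$. Note that $\Px(K'>0)>0$.

(i) Let $\Px^{(q)}$ have density process $e^{qJ_t-g(q)t}$. With a constant independent of $y$,
\[
\Ex[K^q]\ge c\,\Ex^{(q)}\big[e^{g(q)T_y};T_y<\infty\big].
\]
Under $\Px^{(q)}$, the process $Y^\pi$ has drift $m:=\pi^\top\kappa_q-\frac12|\pi|^2-\lambda$. If $m\le0$, then $T_y$ is finite and tends to infinity with $y$, so the right side is unbounded. If $m>0$, then $\pi\ne0$, and the density of $T_y$ is of order $t^{-3/2}e^{-m^2t/(2|\pi|^2)}$ for large $t$. The right side is then infinite, because $g(q)>m^2/(2|\pi|^2)$.

(ii) Let $p=p^*$, so that $\sqrt{2g(p)}=|\kappa_p|-\sqrt{2\lambda}>0$. We have $\pi^\top\kappa_p\le|\pi||\kappa_p|$ and $\frac12|\pi|^2+\lambda\ge|\pi|\sqrt{2\lambda}$. Both are equalities only for $\pi=\beta\kappa_p$, so part (i) applies with $q=p$ to every other $\pi$.

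For $\pi=\beta\kappa_p$, the exponential martingales $DIe^{Y^\pi}$ and $M$ have the same volatility, so $Y^\pi=\beta\Xi$. Take $\ell(t)=(1+t^+)^{1/2}$ and fix $y$. Then \eqref{eq:quasi} and \eqref{eq:wald} give $\Ex[\phi(K)]\ge c\,\Ex^*[\ell(J_{T_y})]$. The estimate \eqref{eq:Jtail} also holds for $T_y$, so this expectation is infinite.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:basis}]
Suppose that $\Lambda_\eta(p)<0$, and choose $q>0$ with $G(p,q)<0$. Let $Ie^Y$, with $Y_0=0$, be the self-financing wealth with volatility vector $\nu+\kappa_p/(1+q)$. A Gaussian computation gives $\ln\Ex[e^{pJ_1-qY_1}]=G(p,q)$, so $e^{pJ-qY}$ is a supermartingale. Repeat the cycles of Step 2 above with $U=Ie^{1+Y}$ and $\tau=\inf\{t:Y_t=-1\}$. Then $\Ex[\Pi_1^p]\le e^{-q}<1$, and Minkowski's inequality gives $K\in L^p$.

Suppose that $\Lambda_\eta(p)>0$, and let $q$ attain the minimum. Complete the market with an asset of return $-(p+q)\eta\,dt+dW^0_t$. This enlarges the set of strategies. In the completed market,
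\[
\tilde\lambda=\lambda+(p+q)\eta^2,\qquad \tilde\alpha_p=\alpha_p+\tfrac12(1+q)^2\eta^2,\qquad \tilde g(p)=g(p)+\tfrac12p(p-1)\eta^2 .
\]
Hence $\tilde\Lambda(p)$ is the minimum over $s\ge0$ of the convex function
\[
\tilde g(p)+s\tilde\lambda-\frac{s\,\tilde\alpha_p}{1+s}=G(p,s)-\frac{\eta^2s(s-q)^2}{2(1+s)} .
\]
At $s=q$ this function has the same value and derivative as $G(p,\cdot)$. It is therefore minimized there, and $\tilde\Lambda(p)=\Lambda_\eta(p)>0$. Also $\tilde\Lambda(1)\le\mu_I-\rho<0$. By Lemma \ref{lem:tilt}, the completed market satisfies {\Ap} and its critical exponent is less than $p$. Corollary \ref{cor:tail} then gives $\Ex[K^p]=\infty$ for every strategy.

Finally, $G(p,q)\ge g(p)-\alpha_p+\frac12\eta^2p(p-1)$, and $g(p)-\alpha_p$ is affine in $p$. Hence $\Lambda_\eta(p)\to\infty$.
\end{proof}

\section{Conclusions}\label{sec:conc}

This paper determines how far the control of the mean injection in the index model of \cite{BLY} extends to the tail. At or above the critical discount rate, the cost can be made constant. Below it, heavy tails cannot be avoided, and an integral test describes the attainable integrability within the class of monotone doubling logarithmic weights. In both cases the mean can be kept arbitrarily close to its minimum.

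Three questions remain open. We have not found the strategy that minimizes $\Ex[K^p]$ for a given $p>1$. Our lower bound uses $p^*>1$, so it does not locate critical exponents at or below one. With unhedgeable risk we have identified the moment threshold, but not the integral test at that threshold.

\end{document}
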